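# Signal Detection with Identical but Drifting Distributions for Signals and for Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential identification of signals among $K$ data streams. At each instant, all signals share one unknown parameter and all noises share another, but both parameters may drift arbitrarily over time. The familywise error rates must be controlled either under every *exogenous* drift, which is chosen before sampling, or under every *reactive* drift, which may depend on past data. For each requirement, we determine the minimum expected sample size to first order under every stationary ergodic drift, and we construct one test that attains all these minima. In contrast with worst-case adversarial testing, the two requirements have different costs. For Gaussian streams with $s$ signals, guarding against feedback multiplies the minimum expected sample size by at most $\min\{K,\,1+\max(s,K-s)\}$, and this factor is sharp. Under an explicit condition, the information lost per observation is exactly a directed information rate. When the parameters happen to be constant, protection against drift is always free for a one-parameter exponential family if and only if its variance function is concave.

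**Index Terms.** Asymptotic optimality, directed information, drifting parameters, sequential multiple testing, signal detection.

## I. Introduction

Data streams are often alike because they share a cause. Receivers that hear one transmitter record the same waveform, and idle receivers record the same interference. A shared cause makes streams identical to one another at each instant, but it does not make any of them constant in time. It may even respond to past observations, as with a jammer or a control loop.

Sequential multiple testing has been studied for simple hypotheses in [2], [5] and for composite hypotheses in [3], [4], [6]. Xing, Chaudhuri and Chen [1] found the first-order minimum expected sample size when all signals share one parameter and all noises share another. For general identification problems with i.i.d. data, the optimal rates were obtained in [8], building on [7]. All these works hold the parameters fixed.

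Varying distributions are the subject of adversarial testing, for fixed samples in [9] and sequentially in [10]. There, performance is evaluated at the worst drift, and an adversary gains nothing at first order by watching the data. That theory does not say how fast a test can be under the drift that actually occurs. This is where shared parameters matter, since each stream can learn the current parameter from the others.

We ask what becomes of the theory in [1] when streams are identical to one another but not over time. We show that:

1. one test is asymptotically optimal under every stationary ergodic drift, for each of two error guarantees;
2. in the Gaussian model, the guarantee against reactive drift can cost a factor arbitrarily close to $K$, and never more;
3. the gap between the two optimal rates is, under an explicit condition, a directed information rate.

Several tools are borrowed. Reverse information projections come from [14], [15], products of block e-variables from [7], [8], and the universal prior follows [16]. That step-by-step betting can be inferior to other procedures was observed for constant nuisance parameters in [11], [12]. Proposition III.1 adapts the variance criterion of [13]. To our knowledge, the three results above are new. All proofs are in the supplement.

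## II. Problem formulation

Let $X(t)=(X_1(t),\dots,X_K(t))$ be the observation at time $t$, let $X^n=(X(1),\dots,X(n))$, and let $\mathcal F(n)=\sigma(X^n)$. The local densities are $f_\theta$, with noise parameters in $\Theta^0$ and signal parameters in $\Theta^1$.

For $A\subseteq[K]$, let $\mathcal S_A$ be the set of joint parameters $\boldsymbol\theta$ that equal some $\theta^1\in\Theta^1$ on $A$ and some $\theta^0\in\Theta^0$ off $A$. Put $\mathcal S=\bigcup_A\mathcal S_A$ and $f_{\boldsymbol\theta}=\prod_kf_{\theta_k}$.

A *drift with signal set $A$* is a sequence $\boldsymbol\theta(t)\in\mathcal S_A$. Given $\boldsymbol\theta(t)$ and everything before it, $X(t)$ has density $f_{\boldsymbol\theta(t)}$. There are two kinds of drift.

- It is *exogenous* (ex) if the whole sequence is chosen, possibly at random, before sampling.
- It is *reactive* (re) if each $\boldsymbol\theta(t)$ is chosen, possibly at random, from the earlier parameters and observations. This includes every exogenous drift.

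A test $(T,D)$ consists of an $\mathcal F$-stopping time and an $\mathcal F(T)$-measurable subset of $[K]$. For $\bullet\in\{\mathrm{ex},\mathrm{re}\}$, let $\Delta_\bullet(\alpha,\beta)$ be the family of tests such that
$$\mathrm P(T<\infty)=1,\qquad \mathrm P(D\setminus A\ne\emptyset)\le\alpha,\qquad \mathrm P(A\setminus D\ne\emptyset)\le\beta$$
for every $A$ and every drift of kind $\bullet$ with signal set $A$.

We evaluate performance under an exogenous drift whose law $\mu$ on $\mathcal S_A^{\mathbb Z}$ is stationary and ergodic. Constant, i.i.d., and stationary irreducible finite Markov drifts are examples. The goal is to attain
$$\mathcal L^\bullet_\mu(\alpha,\beta)=\inf\{\mathrm E_\mu[T]:(T,D)\in\Delta_\bullet(\alpha,\beta)\}$$
to first order as $\alpha,\beta\to0$, for all $A$ and $\mu$ at once.

*Remark 1.* The data have the same law in $\mathcal L^{\rm ex}_\mu$ and $\mathcal L^{\rm re}_\mu$; only the guarantee differs. Allowing only constant drifts gives the problem of [1].

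## III. Universal lower bound

### A. Notations and assumptions

We assume that $f_\theta(x)=\exp\{\langle\theta,x\rangle-\psi(\theta)\}$ with respect to a measure $\nu$ on $\mathbb R^d$. The natural parameter space is open, and $\Theta^0,\Theta^1$ are nonempty compact subsets of it. They are separated in the following sense: for some measurable $h$ with $|h|\le1$ and some $c>0$,
$$\mathrm E_\theta h\ge c\ \text{ on }\Theta^1,\qquad \mathrm E_\theta h\le-c\ \text{ on }\Theta^0.\tag{1}$$
This holds in the *ordered case*, where $d=1$, $\nu$ is not a point mass, and $\Theta^0,\Theta^1$ are intervals with $\max\Theta^0<\min\Theta^1$.

Write $I(\cdot,\cdot)$ for Kullback–Leibler divergence, and $\mathcal P(\cdot)$ for the set of probability measures with the weak topology. For $\pi\in\mathcal P(\mathcal S^n)$, let $f_\pi=\int\prod_{t\le n}f_{\boldsymbol\theta(t)}\,d\pi$ and
$$\Phi_B(\pi)=\min_{\pi'\in\mathcal P(\mathcal S_B^n)}I(f_\pi,f_{\pi'}).\tag{2}$$
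Let $\mu_n$ be the law of $(\boldsymbol\theta(1),\dots,\boldsymbol\theta(n))$. In the two-sided stationary process, let $G^*$ be the conditional law of $\boldsymbol\theta(1)$ given $\{X(t),t\le0\}$. For $B\ne A$, define
$$J_{\rm ex}(B)=\lim_{n\to\infty}\frac{\Phi_B(\mu_n)}n,\qquad J_{\rm re}(B)=\mathrm E_\mu\Phi_B(G^*).\tag{3}$$
By Lemma C.4, the limit exists and $0<J_{\rm re}(B)\le J_{\rm ex}(B)<\infty$, with $J_{\rm re}(B)=J_{\rm ex}(B)$ if the drift is i.i.d.

Finally, let
$$\mathrm{Alt}^0(A)=\{B:B\setminus A\ne\emptyset\},\qquad \mathrm{Alt}^1(A)=\{B:A\setminus B\ne\emptyset\},$$
$$J^i_\bullet=\min_{B\in\mathrm{Alt}^i(A)}J_\bullet(B),\qquad I^i(\boldsymbol\theta)=\min_{B\in\mathrm{Alt}^i(A)}\ \min_{\boldsymbol\theta'\in\mathcal S_B}I(f_{\boldsymbol\theta},f_{\boldsymbol\theta'}),$$
where $\min\emptyset=\infty$. The $I^i(\boldsymbol\theta)$ are the constants of [1]. Throughout, $s=|A|$ and $m=K-s$.

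### B. Universal lower bound

**Theorem III.1.** For every $A$, $\mu$ and $\bullet\in\{\mathrm{ex},\mathrm{re}\}$, as $\alpha,\beta\to0$,
$$\mathcal L^\bullet_\mu(\alpha,\beta)\gtrsim\max\left\{\frac{|\log\beta|}{J^0_\bullet},\frac{|\log\alpha|}{J^1_\bullet}\right\}.$$

Section IV shows that this bound is attained, so comparing the constants amounts to comparing minimum sample sizes.

### C. Comparison

In the *Gaussian model*, $f_\theta$ is $N(\theta,1)$, $\Theta^0=[-C,-\delta]$ and $\Theta^1=[\delta,C]$.

**Theorem III.2.** Consider the Gaussian model.

(i) For every $\mu$ and $i\in\{0,1\}$,
$$I^i(\mathrm E_\mu\boldsymbol\theta(1))\le J^i_{\rm re}\le J^i_{\rm ex}\le \mathrm E_\mu I^i(\boldsymbol\theta(1)).$$

(ii) For every $\mu$,
$$J^1_{\rm ex}\le\max\{s,m+1\}\,J^1_{\rm re}\ \text{ if }s\ge1,\qquad J^0_{\rm ex}\le\max\{s+1,m\}\,J^0_{\rm re}\ \text{ if }m\ge1.$$

(iii) For every $K$ and $A$, neither factor in (ii) can be lowered, and
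$$\sup_{\delta,C,\mu}\frac{\min_iJ^i_{\rm ex}}{\min_iJ^i_{\rm re}}=\min\{K,\ 1+\max(s,m)\}.$$

By (i), a fluctuating parameter is never harder than its mean. By (ii), feedback costs nothing when there is only one stream.

The supremum in (iii) is approached with small $\delta$ and rare, long bursts. Under the exogenous guarantee, a test can recognize a burst from all streams together and then look back over the whole burst. Under the reactive guarantee, only the data that arrive after recognition count.

The next theorem quantifies this hindsight. Let $1\le s\le K-1$, fix $k\in A$, and put $B=A\setminus\{k\}$. Let $Y(t)$ consist of the averages of $X(t)$ over $B$ (if nonempty) and over $B^c$. Let
$$Z(t)=\sqrt{\frac m{m+1}}\Big(X_k(t)-\frac1m\sum_{l\notin A}X_l(t)\Big),$$
and write MI for mutual information.

**Theorem III.3.** In the Gaussian model, suppose that $\mu$-almost surely
$$\frac{\theta^1(t)+m\theta^0(t)}{m+1}\le-\delta.\tag{4}$$
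Then $I^1(\boldsymbol\theta(t))=\frac{m}{2(m+1)}(\theta^1(t)-\theta^0(t))^2$, and
$$J^1_{\rm ex}=\mathrm E_\mu I^1(\boldsymbol\theta(1))-\lim_n\frac1n\mathrm{MI}(\boldsymbol\theta^n;Z^n\mid Y^n),$$
$$J^1_{\rm ex}-J^1_{\rm re}=\lim_n\frac1n\sum_{t\le n}\mathrm{MI}(Z^{t-1};Y(t)\mid Y^{t-1}).\tag{5}$$
The formulas for $i=0$ follow by exchanging signals and noises.

Condition (4) says that pooling one signal with all the noises gives an admissible noise parameter. The right side of (5) is the rate of directed information [18] from the past of the contrast $Z$ to the pooled averages $Y$.

We now return to constant parameters. In the ordered case, the variance function is defined by $V(\psi'(\theta))=\psi''(\theta)$.

**Proposition III.1.** Consider the ordered case and a constant drift $\boldsymbol\theta\in\mathcal S_A$.

(i) If $V$ is concave, then $J^i_{\rm ex}=J^i_{\rm re}=I^i(\boldsymbol\theta)$ for $i=0,1$.

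(ii) Otherwise, for all $s,m\ge1$, there are intervals $\Theta^0,\Theta^1$ and a $\boldsymbol\theta$ with $J^1_{\rm ex}=J^1_{\rm re}<I^1(\boldsymbol\theta)$.

Thus the sample size of [1] remains attainable, with no assumption of constancy, for Gaussian means and for Poisson and Bernoulli data. In general it does not remain attainable for exponential data or Gaussian variances.

## IV. The proposed test

### A. Notations

For $\pi\in\mathcal P(\mathcal S^n)$, let $q_B[\pi]$ be the minimizing density in (2), and put $e_B[\pi]=f_\pi/q_B[\pi]$.

Choose a sequence $\pi_1,\pi_2,\dots$ that contains a dense subset of $\mathcal P(\mathcal S^r)$ for every $r$. Define the prior $\hat\mu=\sum_j2^{-j}\pi_j^{\otimes\infty}$ on $\mathcal S^{\mathbb N}$, whose $j$th component draws i.i.d. blocks from $\pi_j$. Let $\hat G_t$ be the posterior law of $\boldsymbol\theta(t)$ given $X^{t-1}$ under this prior.

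The evidence against the signal set $B$ is
$$R_B^{\rm re}(n)=\prod_{t\le n}e_B[\hat G_t](X(t)),\qquad R_B^{\rm ex}(n)=\sup_{r\ge1,\ 0\le j<r}\frac{R_B^{r,j}(n)}{r^2(r+1)}.$$
Here $R_B^{r,j}(n)$ is the product of $e_B[\hat\mu_r]$ over the consecutive blocks of $r$ observations that start after time $j$ and end by time $n$.

To control the tail of the sample size, put $\sigma_B=\mathbf 1_B-\mathbf 1_{B^c}$ and
$$U_B(n)=\frac1K\sum_{k}\prod_{t\le n}\Big(1-\frac c2\sigma_{B,k}\,h(X_k(t))\Big),\qquad M_B^\bullet(n)=\tfrac12\max\{R_B^\bullet(n),U_B(n)\}.$$

### B. Description

Given thresholds $a,b>1$, let $\hat T_\bullet$ be the first $n$ at which some $D\subseteq[K]$ satisfies
$$M_B^\bullet(n)\ge b\ \ \forall B\in\mathrm{Alt}^0(D),\qquad M_B^\bullet(n)\ge a\ \ \forall B\in\mathrm{Alt}^1(D).\tag{6}$$
Let $\hat D_\bullet$ be the first such $D$ in a fixed ordering. The test uses neither $A$ nor $\mu$.

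### C. Error control and choice of thresholds

**Theorem IV.1.** Under every drift of kind $\bullet$, the test stops almost surely, and its familywise error rates of types I and II are at most $1/a$ and $1/b$. Hence $a=1/\alpha$ and $b=1/\beta$ give a test in $\Delta_\bullet(\alpha,\beta)$.

### D. Asymptotic upper bound and asymptotic optimality

**Theorem IV.2.** For every $A$ and $\mu$, as $a,b\to\infty$,
$$\mathrm E_\mu[\hat T_\bullet]\lesssim\max\left\{\frac{\log b}{J^0_\bullet},\frac{\log a}{J^1_\bullet}\right\}.$$

Combining this with Theorems III.1, III.2 and IV.1 gives the main conclusion.

**Corollary IV.1.** Let $a=1/\alpha$ and $b=1/\beta$. For every $A$ and $\mu$, as $\alpha,\beta\to0$,
$$\mathrm E_\mu[\hat T_\bullet]\sim\mathcal L_\mu^\bullet(\alpha,\beta)\sim\max\left\{\frac{|\log\beta|}{J^0_\bullet},\frac{|\log\alpha|}{J^1_\bullet}\right\}.$$
In the Gaussian model,
$$\sup_{\delta,C,\mu}\ \lim_{\alpha\to0}\frac{\mathcal L^{\rm re}_\mu(\alpha,\alpha)}{\mathcal L^{\rm ex}_\mu(\alpha,\alpha)}=\min\{K,\ 1+\max(s,m)\}.$$

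## V. An example

Take $K=10$, $s=5$ and $\delta=0.1$, as in the numerical study of [1], and let $C=1$. There, $\theta^1=-\theta^0=1/2$ and $I^0=I^1=5/12$.

Let instead $\theta^1(t)=-\theta^0(t)=\xi(t)$, where $\xi$ is a stationary Markov chain on $\{1/4,3/4\}$. It switches state with probability $\lambda\in(0,1)$, where $\lambda\ne1/2$. The mean parameter is unchanged. We prove in the supplement that
$$\frac5{12}<J^i_{\rm re}<J^i_{\rm ex}\le\frac{25}{48},\qquad i=0,1.\tag{7}$$
We also show that the test of [1], with $a=b=1/\alpha$, has expected sample size $\gtrsim\frac{12}5|\log\alpha|$ under this drift. Both proposed tests are therefore strictly faster to first order, and feedback has a positive cost even for this simple drift.

## VI. Future directions

The proposed tests establish attainability, but we make no claim about their computational cost or finite-sample performance. Practical versions for hidden Markov drifts would be useful. It also remains to find the sharp cost of feedback for fixed $\delta$ and $C$, for other families, and for drifts that react with a delay.

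---

# Supplementary Material

## Appendix A. Extension to other error metrics

As noted in [1], the per-stream error rates and the false discovery rates lie between $1/K$ times the familywise error rates and the familywise error rates themselves. These inequalities follow from pathwise ones, so they hold under every drift. Corollary IV.1 therefore holds for those metrics too, with the same thresholds.

## Appendix B. Proofs

Write $p_n=f_{\mu_n}$ and $\hat p_n=f_{\hat\mu_n}$. Let $G_t$ be the conditional law of $\boldsymbol\theta(t)$ given $X^{t-1}$ under $\mu$, so that $p_n=\prod_{t\le n}f_{G_t}(X(t))$. Put $H_n=-\mathrm E_\mu\log p_n$ and $H=\lim H_n/n$ (Lemma C.2).

An *e-variable for $B$* is a nonnegative function of $X^n$ whose mean is at most one under every deterministic sequence in $\mathcal S_B^n$.

### Proof of Theorem III.1

Fix $B\ne A$ and $\varepsilon>0$, and write $J=J_\bullet(B)$. We first construct a drift of kind $\bullet$ with signal set $B$ whose observation densities $q_n$ satisfy
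$$\mathrm P_\mu\Big(\max_{t\le n}\log\frac{p_t}{q_t}>n(J+2\varepsilon)\Big)\to0.\tag{8}$$

*Reactive case.* Fix a dense sequence in $\mathcal P(\mathcal S_B)$. Let $G'_t$ be its first member with $I(f_{G_t},f_{G_t'})<\Phi_B(G_t)+\varepsilon$. This is a function of $X^{t-1}$, so drawing $\boldsymbol\theta(t)$ from $G'_t$ defines a reactive drift. By Lemma C.2 and the nonnegativity of divergences,
$$\max_{t\le n}\log\frac{p_t}{q_t}\le\sum_{t\le n}\{\Phi_B(G_t)+\varepsilon\}+o_P(n)=n(J+\varepsilon)+o_P(n).$$

*Exogenous case.* Choose $r$ with $(\Phi_B(\mu_r)+H_r)/r<H+J+\varepsilon$, and take the drift of Lemma C.4(i). Almost surely, $-\log q_t\le t(H+J+\varepsilon)$ for all large $t$. Also $\max_{t\le n}|\log p_t+tH|=o_P(n)$ by Lemma C.2. This gives (8).

Now let $B\in\mathrm{Alt}^1(A)$ and $(T,D)\in\Delta_\bullet(\alpha,\beta)$. Under the constructed drift, $\{D=A\}$ has probability at most $\alpha$. Put $n=\lfloor|\log\alpha|/(J+3\varepsilon)\rfloor$. A change of measure on $\{T\le n,D=A\}$, together with (8), gives
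$$\mathrm P_\mu(T\le n)\le\alpha+\beta+o(1)+\alpha e^{n(J+2\varepsilon)}\to0,$$
uniformly over tests. Hence $\mathcal L_\mu^\bullet\gtrsim|\log\alpha|/(J+3\varepsilon)$. Let $\varepsilon\to0$ and optimize over $B$. The term in $\beta$ is obtained in the same way. ∎

### Proof of Theorem III.2

We use Verdú's mismatched estimation formula [17]. Let $G,G'$ be compactly supported laws on $\mathbb R^K$, and let $\boldsymbol\theta\sim G$. Let $\mathsf X(u)$ be $u\boldsymbol\theta$ plus an independent standard Brownian motion. Denote by $\bar\theta_G(u)$ and $\bar\theta_{G'}(u)$ the posterior means given $\mathsf X(u)$, computed with priors $G$ and $G'$. Then
$$I(f_G,f_{G'})=\frac12\int_0^1\mathrm E|\bar\theta_G(u)-\bar\theta_{G'}(u)|^2\,du.\tag{9}$$
The sets $\mathcal S_A$ and $\mathcal S_B$ are convex, so they contain the posterior means of priors supported on them. For $G\in\mathcal P(\mathcal S_A)$ and $B\in\mathrm{Alt}^i(A)$, it follows that
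$$\Phi_B(G)\ge\frac12\int_0^1\mathrm E\,\mathrm{dist}^2(\bar\theta_G(u),\mathcal S_B)\,du\ge\int_0^1\mathrm E\,I^i(\bar\theta_G(u))\,du.\tag{10}$$

**Part (i).** Take $G=G^*$ in (10) and apply Jensen's inequality to the convex function $\mathrm{dist}^2(\cdot,\mathcal S_B)$. This gives the first inequality. The second is in Lemma C.4.

For the third, let $B$ differ from $A$ in one stream, and project each $\boldsymbol\theta(t)$ onto $\mathcal S_B$. Joint convexity of divergence and Lemma C.5 give $\Phi_B(\mu_n)\le n\,\mathrm E_\mu I^i(\boldsymbol\theta(1))$.

**Part (ii).** By symmetry we treat $i=1$. Let $\kappa=\max\{s,m+1\}$ and $\mathbf o=-\delta\mathbf 1\in\mathcal S_\emptyset$. For $\boldsymbol\theta\in\mathcal S_A$, put $x=\theta^1+\delta>0$ and $y=-\delta-\theta^0\ge0$. By Lemma C.5,
$$2I^1(\boldsymbol\theta)=\min_{z\ge0}\{(x+z)^2+m(y-z)^2\}\ge x^2+\frac{m}{m+1}y^2\ge\frac{|\boldsymbol\theta-\mathbf o|^2}{\kappa}.$$
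Insert this in (10), and then use (9) with $G'$ the point mass at $\mathbf o$. We obtain $\kappa\Phi_B(G)\ge I(f_G,f_{\mathbf o})$ for every $B\in\mathrm{Alt}^1(A)$. The chain rule and Lemma C.2 now give
$$J^1_{\rm ex}\le J_{\rm ex}(\emptyset)\le\lim_n\frac1nI(p_n,f_{\mathbf o}^{\otimes n})=\mathrm E_\mu I(f_{G^*},f_{\mathbf o})\le\kappa J_{\rm re}(B).$$

**Part (iii).** The upper bound on the supremum follows from (ii). We prove sharpness in four steps.

*Step 1: the drift.* Let $v=\mathbf 1_A$ (if $s\ge1$) or $v=-\mathbf 1_{A^c}$ (if $m\ge1$), and put $\gamma=|v|^2$. For $B\ne A$, let $w_B$ be the projection of $v$ onto the cone
$$\{y\mathbf 1_B-y'\mathbf 1_{B^c}:y,y'\ge0\}\supseteq\mathcal S_B,$$
and put $u_B=v-w_B$. Then $u_B\ne0$, $u_B\perp w_B$, and $\langle u_B,\cdot\rangle\le0$ on the cone. The coordinates of $w_B$ lie in $[-1,1]$.

Choose $\rho$ with $\max_{B\ne A}|w_B|^2<\rho<\gamma$. For an integer $N$, put $\omega=e^{-\rho N/2}$. Divide time into blocks of length $N$ with a uniformly random phase. Let $\zeta(t)$ be constant on blocks, with i.i.d. Bernoulli$(\omega)$ values, and set
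$$\boldsymbol\theta(t)=\zeta(t)v+\delta\sigma_A.$$
For $C=2$ and $\delta\le1$, this is a stationary ergodic drift in $\mathcal S_A$. We let $\delta\to0$ first and then $N\to\infty$.

*Step 2: a lower bound on $J_{\rm ex}(B)$.* Write $w=w_B$ and $u=u_B$. Let $\Sigma$ be the sum of $N$ consecutive observations, and put $\Lambda_y=\exp\{\langle y,\Sigma\rangle-N|y|^2/2\}$. Since $\Lambda_v=\Lambda_w\Lambda_u$,
$$e:=\frac{1-\omega+\omega\Lambda_v}{1-\omega+\omega\Lambda_w}=1-\tau+\tau\Lambda_u,\qquad\tau=\frac{\omega\Lambda_w}{1-\omega+\omega\Lambda_w}.$$
Under a deterministic sequence in $\mathcal S_B$, the variables $\tau$ and $\Lambda_u$ are independent and $\mathrm E\Lambda_u\le1$. So $e$ is an e-variable for $B$.

Multiply $e$ over complete blocks, and average the product over the $N$ possible phases. The result is an e-variable that is at least $1/N$ times the product for the true phase. Lemma C.1 yields $J_{\rm ex}(B)\ge N^{-1}\mathrm E\log e$, with the expectation taken over one true block.

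This expectation is continuous in $\delta$, so we evaluate it at $\delta=0$. For the numerator,
$$\mathrm E\log(1-\omega+\omega\Lambda_v)\ge(1-\omega)\log(1-\omega)+\omega\Big(\log\omega+\frac{N\gamma}2\Big)\ge-\omega+\frac{\omega N(\gamma-\rho)}2.$$
For the denominator, the expected logarithm given $\zeta=0$ is at most zero, by Jensen's inequality. Given $\zeta=1$, the variable $\log(\omega\Lambda_w)$ is Gaussian with negative mean and variance at most $\gamma N$. Hence $\mathrm E\log(1-\omega+\omega\Lambda_w)\le\omega(1+\sqrt{\gamma N})$. For every $B\ne A$, we conclude that
$$\liminf_{\delta\to0}J_{\rm ex}(B)\ge\omega\Big\{\frac{\gamma-\rho}2-o(1)\Big\}.\tag{11}$$

*Step 3: an upper bound on $J_{\rm re}(B)$.* Since $\Phi_B$ is convex, also conditioning on the phase can only increase $\mathrm E\Phi_B(G^*)$. Given the phase and the first $l$ observations of the current block, let $\omega_l$ be the posterior probability that $\zeta=1$. Its law does not depend on $\delta$.

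Compare the resulting predictive law with two mixtures over $\mathcal S_B$. The first puts weights $1-\omega_l$ and $\omega_l$ on $\delta\sigma_B$ and $w_B+\delta\sigma_B$. The second is the point mass at $\delta\sigma_B$. As $\delta\to0$, the first divergence is bounded by joint convexity and the second by the $\chi^2$-divergence. Therefore
$$\limsup_{\delta\to0}J_{\rm re}(B)\le\frac1N\sum_{l=0}^{N-1}\mathrm E\min\Big\{\frac{\omega_l|u_B|^2}2,\ \omega_l^2e^\gamma\Big\}.$$
We have $\mathrm E\omega_l=\omega$ and $\mathrm E\omega_l^2=\omega\,\mathrm E[\omega_l\mid\zeta=1]$. Given $\zeta=1$, the posterior log-odds are Gaussian with mean $(\gamma l-\rho N)/2+o(1)$ and variance $\gamma l$. Thus $\mathrm E[\omega_l\mid\zeta=1]\to0$ uniformly over $l\le\rho N/\gamma-N^{2/3}$. Use the second term of the minimum for these $l$ and the first term for the rest:
$$\limsup_{\delta\to0}J_{\rm re}(B)\le\omega\Big\{\Big(1-\frac\rho\gamma\Big)\frac{|u_B|^2}2+o(1)\Big\}.\tag{12}$$

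*Step 4: conclusion.* Fix $B\ne A$ and $\varepsilon>0$. By (11) and (12), for large $N$ and then small $\delta$,
$$\frac{\min_{B'\ne A}J_{\rm ex}(B')}{J_{\rm re}(B)}\ge\frac{\gamma}{|u_B|^2}-\varepsilon.$$
The following choices give every claimed factor.

| $v$ | $B$ | $\lVert u_B\rVert^2$ | $\gamma/\lVert u_B\rVert^2$ |
|---|---|---|---|
| $\mathbf 1_A$ | $A$ with one stream removed | $1$ | $s$ |
| $-\mathbf 1_{A^c}$ | $A$ with one stream removed | $m/(m+1)$ | $m+1$ |
| $\mathbf 1_A$ | $A$ with one stream added | $s/(s+1)$ | $s+1$ |
| $-\mathbf 1_{A^c}$ | $A$ with one stream added | $1$ | $m$ |

∎

### Proof of Theorem III.3

Let $\pi\in\mathcal P(\mathcal S_A^n)$ be concentrated on sequences that satisfy (4). For a subspace $\mathcal V\subseteq\mathbb R^K$ with orthogonal projection $P_{\mathcal V}$, let $\ell_{\mathcal V}$ be the likelihood ratio of $(P_{\mathcal V}X(t))_{t\le n}$ under $\pi$ against zero means. Put
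$$\mathcal D(\mathcal V)=\mathrm E_\pi\log\ell_{\mathcal V}=\frac12\sum_{t\le n}\mathrm E_\pi|P_{\mathcal V}\boldsymbol\theta(t)|^2-\mathrm{MI}\big(\boldsymbol\theta^n;(P_{\mathcal V}X)^n\big).\tag{13}$$

Write $w_t=\boldsymbol\theta(t)-P_{\mathcal V}\boldsymbol\theta(t)$. The ratio $\ell_{\mathbb R^K}/\ell_{\mathcal V}$ is the average of $\exp\sum_t\{\langle w_t,X(t)\rangle-|w_t|^2/2\}$ over the posterior of $\boldsymbol\theta^n$ given $(P_{\mathcal V}X)^n$. Under deterministic means, the components of the data in $\mathcal V$ and $\mathcal V^\perp$ are independent. So this ratio is an e-variable for $B'$ whenever every possible $w_t$ has nonpositive inner product with all of $\mathcal S_{B'}$. In that case, Lemma C.1 gives
$$\Phi_{B'}(\pi)\ge\mathcal D(\mathbb R^K)-\mathcal D(\mathcal V).\tag{14}$$

In particular, (14) holds for $\mathcal V_{B'}=\mathrm{span}(\mathbf 1,\mathbf 1_{B'})$. For $B'=B=A\setminus\{k\}$ it is an equality. Indeed, (4) puts $P_{\mathcal V_B}\boldsymbol\theta(t)$ in $\mathcal S_B$, and we may take $\pi'$ in (2) to be the image of $\pi$.

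We next show that $B$ minimizes $\Phi_{B'}(\pi)$ over $\mathrm{Alt}^1(A)$. Let $j_1=|A\setminus B'|\ge1$ and $j_0=|B'\setminus A|$.

*Case $j_1/s+j_0/m\ge1$.* Here
$$\Big\langle\mathbf 1_A-\frac sK\mathbf 1,\ \mathbf 1_{B'}\Big\rangle=\frac{sm}K\Big(1-\frac{j_1}s-\frac{j_0}m\Big)\le0.$$
Signal parameters exceed noise parameters, so (14) holds with $\mathcal V=\mathrm{span}(\mathbf 1)$. This subspace lies in $\mathcal V_B$, and data processing gives $\mathcal D(\mathcal V)\le\mathcal D(\mathcal V_B)$.

*Case $j_1/s+j_0/m<1$.* For any $\boldsymbol\theta\in\mathcal V_A$, with values $\theta^1$ on $A$ and $\theta^0$ off $A$,
$$|P_{\mathcal V_{B'}}\boldsymbol\theta|^2=\frac{((s-j_1)\theta^1+j_0\theta^0)^2}{s-j_1+j_0}+\frac{(j_1\theta^1+(m-j_0)\theta^0)^2}{j_1+m-j_0}.$$
With the convention $0/0=0$, this is a convex function of real $(j_1,j_0)$ on the triangle with vertices $(1,0)$, $(s,0)$ and $(1,m-m/s)$. That triangle contains the given pair. At the first vertex, the value is $|P_{\mathcal V_B}\boldsymbol\theta|^2$. At the other two, it is the squared projection onto $\mathbf 1$, which is no larger.

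Hence there is a linear contraction $\Gamma:\mathcal V_B\to\mathcal V_{B'}$ with $P_{\mathcal V_{B'}}=\Gamma P_{\mathcal V_B}$ on $\mathcal V_A$. Apply $\Gamma$ to $P_{\mathcal V_B}X(t)$ and add independent Gaussian noise with covariance $\mathrm{Id}-\Gamma\Gamma^\top$ on $\mathcal V_{B'}$. This reproduces the law of $P_{\mathcal V_{B'}}X(t)$ for every mean in $\mathcal V_A$. Data processing gives $\mathcal D(\mathcal V_{B'})\le\mathcal D(\mathcal V_B)$.

In both cases $\Phi_{B'}(\pi)\ge\Phi_B(\pi)$, so $J^1_\bullet=J_\bullet(B)$.

The vector $\boldsymbol\theta-P_{\mathcal V_B}\boldsymbol\theta$ has length $\sqrt{m/(m+1)}\,(\theta^1-\theta^0)$ and points along the contrast that defines $Z$. The coordinates of $X$ orthogonal to $Y$ and $Z$ are pure noise. By (13) and Lemma C.5,
$$\Phi_B(\pi)=\sum_{t\le n}\mathrm E_\pi I^1(\boldsymbol\theta(t))-\mathrm{MI}(\boldsymbol\theta^n;Z^n\mid Y^n).$$
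Taking $\pi=\mu_n$ gives the formula for $J^1_{\rm ex}$.

Finally, let $\phi$ be the standard normal density, and let $p$ denote conditional Lebesgue densities under $\mu$. Equality in (14), applied to $\mu_n$ and to each $G_t$, reads
$$\Phi_B(\mu_n)=\mathrm E\log\frac{p(Z^n\mid Y^n)}{\prod_t\phi(Z(t))},\qquad\sum_{t\le n}\mathrm E\Phi_B(G_t)=\mathrm E\log\prod_{t\le n}\frac{p(Z(t)\mid Y^t,Z^{t-1})}{\phi(Z(t))}.$$
By the chain rule, their difference is
$$\sum_{t\le n}\mathrm E\log\frac{p(Y(t)\mid Y^{t-1},Z^{t-1})}{p(Y(t)\mid Y^{t-1})}=\sum_{t\le n}\mathrm{MI}(Z^{t-1};Y(t)\mid Y^{t-1}).$$
Dividing by $n$ and using Lemma C.2 proves (5). ∎

### Proof of Proposition III.1

Both $J_{\rm ex}(B)$ and $J_{\rm re}(B)$ equal $\Phi_B$ at the point mass $\boldsymbol\theta$. Let $\boldsymbol\theta^*$ minimize $I(f_{\boldsymbol\theta},f_{\boldsymbol\theta'})$ over $\boldsymbol\theta'\in\mathcal S_B$. By Lemma C.1, $\Phi_B$ equals this minimum if and only if $f_{\boldsymbol\theta}/f_{\boldsymbol\theta^*}$ is an e-variable for $B$.

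Consider a nonempty group $g\in\{B,B^c\}$, on which $\boldsymbol\theta^*$ has the value $\eta$. If $\boldsymbol\theta'$ has the value $\eta+u$ there, the group contributes $\chi(u)-\chi(0)$ to $\log\mathrm E_{\boldsymbol\theta'}[f_{\boldsymbol\theta}/f_{\boldsymbol\theta^*}]$, where
$$\chi(u)=\sum_{k\in g}\psi(\theta_k+u)-|g|\,\psi(\eta+u).$$

(i) A positive concave $V$ grows at most linearly. By Grönwall's inequality, $\psi'$, and hence $\psi$, is bounded on bounded parts of the natural parameter space. By Fatou's lemma, that space contains its finite endpoints. Being open, it is all of $\mathbb R$.

Define $z(u)$ by $\psi'(z(u))=|g|^{-1}\sum_{k\in g}\psi'(\theta_k+u)$. Concavity of $V$ gives $z'(u)\le1$. Moreover, $\eta$ is the point of the relevant interval nearest to $z(0)$.

If some $u>0$ is admissible, then $z(0)\le\eta$. It follows that $z(u')\le\eta+u'$, and so $\chi'(u')\le0$, for $u'\in[0,u]$. The case $u<0$ is symmetric. Hence $\chi(u)\le\chi(0)$ for all admissible $u$, as required.

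(ii) There is an interval on which $V''>0$. Choose $\theta^0<\theta^1$ with means in it, and define $\eta$ by $(m+1)\psi'(\eta)=\psi'(\theta^1)+m\psi'(\theta^0)$. Choose ordered intervals $\Theta^0\ni\theta^0$ and $\Theta^1\ni\theta^1$ with $\eta$ interior to $\Theta^0$.

By Lemma C.5, $I^1(\boldsymbol\theta)$ is attained at $B=A\setminus\{k\}$, with the value $\eta$ on $B^c$. For that group, $\chi'(0)=0$, and $\chi''(0)>0$ by strict convexity of $V$. Thus $f_{\boldsymbol\theta}/f_{\boldsymbol\theta^*}$ is not an e-variable, and $\Phi_B<I^1(\boldsymbol\theta)$. ∎

### Proof of Theorem IV.1

Let the true signal set be $A$. Under any reactive drift, $U_A$ and $R_A^{\rm re}$ are nonnegative supermartingales starting at one, by (1) and Lemma C.1. Under a deterministic drift, each $R_A^{r,j}$ is such a supermartingale along its own block endpoints.

The weights $1/(r^2(r+1))$ sum to one over all $(r,j)$. Ville's inequality and a union bound therefore give
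$$\mathrm P\Big(\sup_nM_A^\bullet(n)\ge x\Big)\le1/x$$
under drifts of kind $\bullet$. For a random exogenous drift, we first condition on the drift. By (6), a type-I error forces $M_A^\bullet(\hat T_\bullet)\ge a$, and a type-II error forces $M_A^\bullet(\hat T_\bullet)\ge b$. This proves the error bounds.

For $B\ne A$, take $k\in A\triangle B$. The logarithm of each factor for stream $k$ in $U_B$ is bounded. Its conditional mean is at least $c^2/4$, by (1) and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Azuma's inequality gives a constant $c'>0$ such that, under every drift with signal set $A$,
$$\mathrm P\big(\log(KU_B(n))<nc^2/8\big)\le e^{-c'n}.\tag{15}$$
Hence (6) eventually holds with $D=A$, almost surely. ∎

### Proof of Theorem IV.2

We first show that, for every $B\ne A$ and $\varepsilon>0$,
$$\mathrm P_\mu\big(\log R_B^\bullet(n)<n(J_\bullet(B)-\varepsilon)\big)\to0.\tag{16}$$

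*Reactive case.* We have
$$\log R_B^{\rm re}(n)=\log\frac{\hat p_n}{p_n}+\sum_{t\le n}\log\frac{f_{G_t}}{q_B[\hat G_t]}(X(t)).$$
The first term has mean absolute value at most $I(p_n,\hat p_n)+2$, which is $o(n)$ by Lemma C.3. The summands have conditional means at least $\Phi_B(G_t)$. Lemma C.2 gives (16).

*Exogenous case.* The maximum over $j$ of $\log R_B^{r,j}(n)$ is at least the average over $j$, which equals
$$\frac1r\sum_{t=1}^{n-r+1}\log e_B[\hat\mu_r](X(t),\dots,X(t+r-1)).$$
By the ergodic theorem, this quantity divided by $n$ converges almost surely to
$$\frac{I(p_r,q_B[\hat\mu_r])-I(p_r,\hat p_r)}r\ge\frac{\Phi_B(\mu_r)-I(p_r,\hat p_r)}r.$$
By Lemma C.3, the right side tends to $J_{\rm ex}(B)$ as $r\to\infty$. This proves (16).

Let $n^*$ be the bound in the theorem and put $n_1=\lceil(1+\varepsilon)n^*\rceil$. By (16), condition (6) holds at time $n_1$ with $D=A$ with probability tending to one. By (15), there is a constant $C_1$ such that $\mathrm P_\mu(\hat T_\bullet>n)\le2^Ke^{-c'n}$ for all $n\ge C_1n^*$, once $n^*\ge1$. Hence
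$$\mathrm E_\mu[\hat T_\bullet]\le n_1+C_1n^*\,\mathrm P_\mu(\hat T_\bullet>n_1)+O(1)=(1+\varepsilon+o(1))\,n^*.\qquad∎$$

### Proof of the claims in Section V

By symmetry, take $i=1$. Condition (4) holds, and $I^1(\boldsymbol\theta(t))=\frac53\xi(t)^2$. The upper bound $25/48$ follows from Theorem III.2(i). The posterior mean of $\xi$ in (10) is nondegenerate and has expectation $1/2$, which gives $J^1_{\rm re}>5/12$.

For $t\ge2$, the summand in (5) is at least $\mathrm{MI}(Z(t-1);Y(t)\mid Y^{t-1},Z^{t-2})$. This is the expectation of a fixed continuous function of $\mathrm P(\xi(t-1)=3/4\mid X^{t-2})$, and that probability lies between $\lambda$ and $1-\lambda$.

The function is positive on $(0,1)$. Indeed, given $Y(t-1)$, the posterior of $\xi(t-1)$ is strictly monotone in $Z(t-1)$. Since $\lambda\ne1/2$, the law of $Y(t)$ then depends on $Z(t-1)$. So the limit in (5) is positive, which completes (7).

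The numerator of each statistic in [1] is a product of densities evaluated at the previous maximum likelihood estimates. By induction, it is at most the maximized likelihood. The logarithm of the $i$th statistic, divided by $n$, is thus at most half the squared distance from the sample mean to the corresponding alternative set. By the ergodic theorem, that bound converges almost surely to $5/12$. Fatou's lemma gives the stated bound on the expected sample size. ∎

## Appendix C. Supporting lemmas

Observations are taken in the support of $\nu$. By compactness, there is a function $W(x)=C_0(1+|x|)$ such that
$$|\log f_{\boldsymbol\theta}|\le W\ \text{ on }\mathcal S,\qquad\int W^2\sup_{\boldsymbol\theta\in\mathcal S}f_{\boldsymbol\theta}\,d\nu^K<\infty.$$
For the second property, cover $\Theta^0\cup\Theta^1$ by finitely many cubes inside the natural parameter space, and bound $e^{\langle\theta,x\rangle}$ by the sum of its values at the vertices. Consequently $|\log f_\pi|\le\sum_tW(x(t))$. By dominated convergence, $I(f_\pi,f_{\pi'})$ is bounded and jointly continuous for each $n$.

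**Lemma C.1** (cf. [14], [15]). The function $\Phi_B$ is continuous and convex. The density $q_B[\pi]$ is unique, and it is jointly continuous in $\pi$ and its argument. The ratio $e_B[\pi]$ is an e-variable for $B$. Every e-variable $e$ for $B$ with integrable logarithm satisfies $\mathrm E_\pi\log e\le\Phi_B(\pi)$.

*Proof.* Existence and continuity of the minimum follow from compactness, and convexity follows from joint convexity of divergence. Strict concavity of the logarithm gives uniqueness. Limits of minimizers are minimizers, which gives continuity of $q=q_B[\pi]$.

Let $f$ be the density under a sequence in $\mathcal S_B^n$. Minimality gives
$$\varepsilon^{-1}\mathrm E_\pi\log(1-\varepsilon+\varepsilon f/q)\le0.$$
Letting $\varepsilon\downarrow0$, monotone convergence yields $\int ff_\pi/q\le1$. Finally, Jensen's inequality gives $\mathrm E_\pi\log(eq/f_\pi)\le\log\int eq\le0$. ∎

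**Lemma C.2.** Under $\mu$, the following hold.

(i) If $F$ is continuous on $\mathcal P(\mathcal S)$, then $\mathrm EF(G_t)\to\mathrm EF(G^*)$ and
$$\max_{n'\le n}\Big|\sum_{t\le n'}F(G_t)-n'\,\mathrm EF(G^*)\Big|=o_P(n).$$

(ii) If $g_t$ are predictable densities with $|\log g_t|\le W$, then
$$\max_{n'\le n}\Big|\sum_{t\le n'}\Big\{\log g_t(X(t))-\int f_{G_t}\log g_t\Big\}\Big|=o_P(n).$$

(iii) The limit $H=\lim H_n/n$ exists, and $\max_{t\le n}|\log p_t+tH|=o_P(n)$.

*Proof.* The pair $(\boldsymbol\theta(t),X(t))$ is stationary and ergodic, since it is a fixed function of the drift and an independent i.i.d. sequence. Let $G_t^*$ be the conditional law of $\boldsymbol\theta(t)$ given all earlier observations of the two-sided process. Stationarity and martingale convergence give $\mathrm E|F(G_t)-F(G_t^*)|\to0$. The ergodic theorem for $F(G_t^*)$ then proves (i).

Part (ii) is Doob's inequality for martingale differences with bounded variances. For (iii), apply (i) and (ii) with $F(G)=\int f_G\log f_G$ and $g_t=f_{G_t}$. ∎

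**Lemma C.3.** For every $A$ and $\mu$, $I(p_n,\hat p_n)=o(n)$.

*Proof.* Let $\pi_j\in\mathcal P(\mathcal S^r)$. Keep only the $j$th component of $\hat\mu$, and bound an incomplete last block using $W$. This gives
$$\limsup_n\frac{I(p_n,\hat p_n)}n\le-H+\frac{H_r+I(p_r,f_{\pi_j})}r.$$
Let $\pi_j\to\mu_r$, and then let $r\to\infty$. ∎

**Lemma C.4.** Let $B\ne A$.

(i) For every $r$, there is an exogenous drift with signal set $B$ whose observation densities $q_n$ satisfy
$$\limsup_n\Big(-\frac1n\log q_n\Big)\le\frac{H_r+\Phi_B(\mu_r)}r\quad\mathrm P_\mu\text{-a.s.}$$
The same bound holds for $\limsup_n(-n^{-1}\mathrm E_\mu\log q_n)$.

(ii) The limit in (3) exists, and $c^2/4\le J_{\rm re}(B)\le J_{\rm ex}(B)<\infty$. For an i.i.d. drift, both constants equal $\Phi_B(\mu_1)$.

*Proof.* (i) Choose $j$ uniformly from $\{0,\dots,r-1\}$. Fix the first $j$ parameters in $\mathcal S_B$, and then draw i.i.d. blocks from a minimizer in (2) for $\mu_r$. By concavity of the logarithm,
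$$\log q_n\ge\frac1r\sum_{t=1}^{n-r+1}\log q_B[\mu_r](X(t),\dots,X(t+r-1))-\sum_{t\le r}W(X(t))-\sum_{n-r<t\le n}W(X(t)).$$
The last two sums are $o(n)$ almost surely and have bounded means. The ergodic theorem and stationarity give the two claims.

(ii) Since $\Phi_B(\mu_n)\le I(p_n,q_n)$, part (i) yields
$$\limsup_n\frac{\Phi_B(\mu_n)}n\le\frac{\Phi_B(\mu_r)}r+\frac{H_r}r-H.$$
Taking the lower limit in $r$ shows that the limit exists and is finite.

The product $\prod_{t\le n}e_B[G_t](X(t))$ is an e-variable for $B$ with expected logarithm $\sum_t\mathrm E\Phi_B(G_t)$. Lemmas C.1 and C.2 give $J_{\rm re}(B)\le J_{\rm ex}(B)$.

For $k\in A\triangle B$, the e-variable $1-\frac c2\sigma_{B,k}h(X_k(1))$ gives $\Phi_B\ge c^2/4$ on $\mathcal P(\mathcal S_A)$. For an i.i.d. drift, $G^*=\mu_1$, and product mixtures give $\Phi_B(\mu_n)\le n\Phi_B(\mu_1)$. ∎

The last formula is stated in [1]; we include a proof for completeness.

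**Lemma C.5.** In the ordered case with $s\ge1$,
$$I^1(\boldsymbol\theta)=\min_{\eta\in\Theta^0}\{I(f_{\theta^1},f_\eta)+mI(f_{\theta^0},f_\eta)\},$$
and the minimum defining $I^1$ is attained at $B=A\setminus\{k\}$ for every $k\in A$. The symmetric statement holds for $I^0$.

*Proof.* The minimum divergence to $\mathcal S_B$ is a minimum of affine functions of $(j_1,j_0)=(|A\setminus B|,|B\setminus A|)$. It is therefore concave on $[1,s]\times[0,m]$ and smallest at a vertex. The vertex $(1,0)$ gives the displayed value, and $(s,0)$ gives no less.

If $j_0=m$, at least one signal is moved into $\Theta^0$ and every noise is moved into $\Theta^1$. Divergence increases with distance on either side of the true parameter. The cost is therefore at least the displayed expression evaluated at $\eta=\max\Theta^0$. ∎
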